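\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}

\title{Analysis of Distributed Stochastic Dual Coordinate Ascent\\ beyond Orthogonal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \citep{yang13b}, distributed stochastic dual coordinate ascent (DisDCA) was shown to gain exponentially from local updates when the data on different machines are orthogonal. For general data, the best known bounds on the number of communication rounds grow with the square root of a condition number $\kappa$. We show that running DisDCA through a cycle of regularizers replaces $\sqrt\kappa$ by $b\log^{3/2}(2+\kappa/b^2)$. Here $b=\max\{1,\beta\}$, and $\beta\le\sqrt\kappa/2$ measures the cancellation among the local gradients. The result holds for all data, smooth convex losses and strongly convex regularizers, and the cost of local computation enters additively. In particular, orthogonality can be relaxed to a one-sided condition under which the number of rounds is polylogarithmic in the condition number. We also prove that the linear dependence on $b$ is optimal in the standard model, and that the original DisDCA cannot attain this rate, even with extrapolation.
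\end{abstract}

\section{Introduction}
When $n$ examples are spread over $K$ machines, exchanging vectors often takes longer than computing them. DisDCA \citep{yang13a} therefore lets every machine make $m$ dual updates between two exchanges. \citet{yang13b} proved that its practical variant converges at the rate $(1-K/(c+n))^{mT}$ in $T$ rounds, where $c$ is the condition number, provided that the data on different machines are orthogonal. For such data, local work alone overcomes ill-conditioning. For other data, their argument relies on a factor estimated from experiments.

Later work covers general data, but with a number of rounds that is polynomial in $c$ however large $m$ is. \citet{ma15}, extending \citet{jaggi14}, proved a bound for the practical DisDCA that is linear in $c$ for large $m$. Accelerated variants followed \citep{zheng17,ma17}. The ADFS method of \citet{hendrikx21} is optimal in the worst case in both computation and communication, and its number of rounds grows like $\sqrt c$. A second line of work assumes that the local Hessians are $\delta$-close \citep{shamir14}. It attains the optimal order $\sqrt{\delta/\lambda}$, where $\lambda$ is the regularization parameter \citep{arjevani15,kovalev22}; see \citet{bylinkin26} and \citet{tovmasyan26} for recent developments. Both bounds are of order $\sqrt c$ as soon as two machines share one frequent feature and each has another of its own.

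We prove a bound in terms of a smaller quantity $\beta$, which compares the changes of the local gradients with the global gradient. It is zero for orthogonal data, and also for identical data. It is at most $\sqrt{K-1}$, whatever $c$ is, if the changes of the local gradients never form an obtuse angle. On such data, $O(\sqrt K\log^{3/2}c)$ rounds halve our error bound, compared with order $\sqrt c$ in the results above. The theorem also recovers the rate of \citet{yang13b} and the bound of ADFS. With a standard outer loop, it recovers the $\sqrt{\delta/\lambda}$ bound up to logarithms.

Several ingredients are borrowed. Ratios of local to global gradient norms were used by \citet{yin18}, \citet{li20} and \citet{karimireddy20}, with rates polynomial in the condition number. A similar relative bound gives norm convergence of the Trotter product formula \citep{ichinose01}. Geometric cycles of parameters give a logarithmic iteration count in alternating direction methods for linear systems, for commuting matrices \citep{peaceman55} and in certain noncommutative cases \citep{widlund66}. Accumulating regularizers to make a gradient small is due to \citet{allenzhu18}. Treating communication as one more block of an accelerated coordinate method is the idea of ADFS. The new step, in Lemmas~\ref{lem:2} and~\ref{lem:3}, is a telescoping inequality by which one cycle contracts the dual error for arbitrary smooth convex losses.

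\section{DisDCA: the fixed regularizer versus the cyclic regularizers}
We first fix the notation. Machine $k$ holds the examples $x_i\in\R^d$, $i\in I_k$, where $|I_k|=n/K$ and $\|x_i\|\le1$. The losses $\phi_i$ are convex and $L$-smooth, the regularizer $g$ is closed and $\lambda$-strongly convex, and $c=L/\lambda$. The primal and dual objectives are
\begin{align}
P(w)&=f(w)+g(w), & f&=\sum_k f_k, & f_k(w)&=\frac1n\sum_{i\in I_k}\phi_i(x_i^\top w),\label{eq:P}\\
D(\alpha)&=-\Phi(\alpha)-g^*(v(\alpha)), & v&=\sum_k v_k, & v_k(\alpha)&=\frac1n\sum_{i\in I_k}\alpha_ix_i,\nonumber
\end{align}
where $\Phi(\alpha)=\frac1n\sum_i\phi_i^*(-\alpha_i)$ is $\frac1{Ln}$-strongly convex. Let $w(\alpha)=\nabla g^*(v(\alpha))$ and $\omega(w)_i=-\phi_i'(x_i^\top w)$. Then $v_k(\omega(w))=-\nabla f_k(w)$, and the optimal solutions satisfy $\alpha^*=\omega(w^*)$. We start from $\alpha^0\in\operatorname{dom}\Phi$, with $v(\alpha^0)$ known to all machines, and put $\epsilon_0=D(\alpha^*)-D(\alpha^0)$. A \emph{round} is one all-reduce of a vector in $\R^d$.

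We describe the algorithm and its analysis for $g=\frac\lambda2\|\cdot\|^2$. The appendix gives the two changes needed for general $g$. Our point of departure is the following result.

\begin{thm}[\citealp{yang13b}]\label{thm:1}
Let $g=\frac\lambda2\|\cdot\|^2$, and let examples on different machines be orthogonal. After $T$ rounds, the practical DisDCA with scale $1$ satisfies
\[
\E[D(\alpha^*)-D(\alpha^T)]\le\Big(1-\frac K{c+n}\Big)^{mT}\epsilon_0,
\]
and the expected duality gap is at most $(c+n)/K$ times this bound.\footnote{The theorem is stated there for general $g$ and proved for quadratic $g$. For other regularizers, orthogonality need not decouple the dual.}
\end{thm}

Let $G=[x_i^\top x_j]$ be the Gram matrix, and let $B$ be its block diagonal part with one block per machine. We call a scale $s\ge0$ and a damping $\nu\ge0$ \emph{admissible} if $M=(sB+\nu I-G)/n^2$ is positive semidefinite. We then define
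\begin{equation}\label{eq:M}
\|\alpha\|_M^2=s\sum_k\|v_k(\alpha)\|^2-\|v(\alpha)\|^2+\frac{\nu}{n^2}\|\alpha\|^2,\qquad \kappa=cn\|M\|.
\end{equation}
The pairs $(K,0)$, $(0,\|G\|)$ and $(1,\|G-B\|)$ are always admissible. They give $\kappa\le cK\|B\|/n\le c$, $\kappa\le c\|G\|/n$ and $\kappa\le2c\|G-B\|/n$, respectively. When $g\ne\frac\lambda2\|\cdot\|^2$ we admit only $(K,0)$, which is the choice of the practical DisDCA.

The \emph{cancellation ratio} $\beta$ is the least number such that
\begin{equation}\label{eq:beta}
\|\omega(w)-\alpha^*\|_M\le\beta\|\sigma\|\qquad\text{for all $w$ and all }\sigma\in\partial P(w).
\end{equation}
For $\nu=0$ and $\Delta_k=\nabla f_k(w)-\nabla f_k(w^*)$, the square of the left side is $s\sum_k\|\Delta_k\|^2-\|\sum_k\Delta_k\|^2$. The definition imposes no assumption on the data. Indeed, cocoercivity of $\phi_i'$ and strong convexity of $g$ give
\[
\frac1{Ln}\|\omega(w)-\alpha^*\|^2\le\langle\nabla f(w)-\nabla f(w^*),w-w^*\rangle
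\le\langle\sigma,w-w^*\rangle-\lambda\|w-w^*\|^2\le\frac{\|\sigma\|^2}{4\lambda}.
\]
Since $\|M\|=\kappa\lambda/(Ln)$, we always have
\begin{equation}\label{eq:betakappa}
\beta\le\sqrt\kappa/2 .
\end{equation}

For $\mu>0$ and $z\in\R^d$, the negative dual of $f+\frac\mu2\|\cdot-z\|^2$ is
\[
Q_{\mu,z}(\alpha)=\Phi(\alpha)+\langle z,v(\alpha)\rangle+\frac1{2\mu}\|v(\alpha)\|^2 .
\]
In particular, $Q_{\lambda,0}=-D$. A round of the practical DisDCA, started at $a$, makes $m$ coordinate steps per machine on
\begin{equation}\label{eq:sub}
Q_{\lambda,0}(\alpha)+\frac1{2\lambda}\|\alpha-a\|_M^2 ,
\end{equation}
which is separable across machines. Its regularizer never changes.

The \emph{cyclic DisDCA}, given in Algorithm~\ref{alg:1}, passes through $J$ levels in each cycle, doubling $\mu$ and moving $z$ at each level. On each level it calls Algorithm~\ref{alg:2} to decrease
\begin{equation}\label{eq:F}
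F(\alpha)=Q_{\mu,z}(\alpha)+\frac\theta{2\mu}\|\alpha-\bar a\|_M^2 .
\end{equation}
Because of the penalty, $O(\theta^{-1/2})$ rounds per level suffice for large $m$, whatever $c$ is. The penalty also biases the solution towards the \emph{anchor} $\bar a$. The first level produces the output of the cycle, and the other levels produce a better anchor.

\begin{algorithm}[t]
\caption{\bfseries Cyclic DisDCA}\label{alg:1}
\begin{algorithmic}
\STATE {\bfseries Input:} $\alpha^0$, size $m\ge1$, admissible $(s,\nu)$, and $b\ge\max\{1,\beta\}$
\STATE {\bfseries Set:} $J=1+\lceil\log_2\max\{1,\kappa/b^2\}\rceil$, \ $\theta=\frac1{36(J+1)b^2}$, \ $\mu_j=2^{j-1}\lambda$, \ $\bar a^0=\alpha^0$
\FOR{$t=1,2,\ldots$}
\STATE $\alpha^{(0)}=\alpha^{t-1}$, \ $z_1=0$
\FOR{$j=1$ {\bfseries to} $J$}
\STATE $\alpha^{(j)}=\textbf{Inc-Dual}(\alpha^{(j-1)},\bar a^{t-1},\mu_j,z_j)$, \quad $z_{j+1}=z_j+v(\alpha^{(j)})/(2\mu_j)$
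\ENDFOR
\STATE $\alpha^t=\alpha^{(1)}$, \ $\bar a^t=\alpha^{(J)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\bfseries Inc-Dual$(\alpha,\bar a,\mu,z)$}\label{alg:2}
\begin{algorithmic}
\STATE {\bfseries Set:} $p=\frac1{m+1}$, \ $p'=\frac{(1-p)K}n$, \ $\chi(x)=1+\min\{x,\sqrt x\}$,
\STATE \qquad $\tau=\min\big\{p/\chi(1/\theta),\ p'/\chi\big(\frac{(s+\nu)L}{\mu n}\big)\big\}$, \ $N=\lceil4/\tau\rceil$
\STATE $a=(1-\theta)\alpha+\theta\bar a$, \ $(\tilde\alpha,\tilde a)=(\alpha,a)$
\FOR{$N$ steps}
\STATE Mix: $(\alpha,a)\leftarrow(1-\tau)(\alpha,a)+\tau(\tilde\alpha,\tilde a)$
\IF{a shared coin shows heads (probability $1-p$)}
\STATE Every machine $k$ draws $i\in I_k$ uniformly and forms $u_k=z+\big(v(a)+s\,v_k(\alpha-a)\big)/\mu$
\STATE $\Delta\alpha_i=\arg\min_h\ \phi_i^*(-\tilde\alpha_i-h)+h\big(x_i^\top u_k+\frac\nu{\mu n}(\alpha_i-a_i)\big)+\frac{p'/\tau-1}{2L}h^2$
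\STATE $\tilde\alpha_i\leftarrow\tilde\alpha_i+\Delta\alpha_i$, \ $\alpha_i\leftarrow\alpha_i+\frac\tau{p'}\Delta\alpha_i$
\ELSE
\STATE $\Delta a=\frac\tau p\big(\bar a-\tilde a+\frac{1-\theta}\theta(\alpha-a)\big)$; \ {\bfseries Reduce} $v(\Delta a)$
\STATE $\tilde a\leftarrow\tilde a+\Delta a$, \ $a\leftarrow a+\frac\tau p\Delta a$
\ENDIF
\ENDFOR
\STATE {\bfseries Reduce} $v(\alpha)$ and return $\alpha$
\end{algorithmic}
\end{algorithm}

Machine $k$ stores its own coordinates of the dual vectors, their images under $v_k$, and $v(a)$ and $v(\tilde a)$. Thus only the Reduce operations communicate, and on average $m$ local updates are made per communication step. Mixing multiplies $\alpha-\tilde\alpha$ and $a-\tilde a$ by $1-\tau$, so it can be applied to the coordinates lazily. A local update then costs $O(d)$ operations and one scalar minimization.

\section{Analysis of the Cyclic DisDCA for General Data}
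We now state our main result.

\begin{thm}\label{thm:2}
For any data in the unit ball, any even partition, any $L$-smooth convex losses and any $\lambda$-strongly convex $g$, the cyclic DisDCA satisfies
\[
\E[D(\alpha^*)-D(\alpha^t)]\le(1+\kappa)2^{-t}\epsilon_0,\qquad
\E[P(w(\alpha^t))-D(\alpha^t)]\le(1+c)(1+\kappa)2^{-t}\epsilon_0 .
\]
In expectation, a cycle uses at most
\begin{equation}\label{eq:T}
T_0=40\,bJ^{3/2}+\frac{4Jn+14\sqrt{(s+\nu)nc}}{mK}
\end{equation}
rounds and at most $mT_0$ local updates per machine.

In the setting of Theorem~\ref{thm:1}, the pair $(s,\nu)=(1,0)$ gives $M=0$. One call of Inc-Dual$(\alpha^0,\alpha^0,\lambda,0)$ with $p=0$, $\tau=p'/\chi(c/n)$ and $N=mT$ then returns $\alpha$ with
\begin{equation}\label{eq:orth}
\E[D(\alpha^*)-D(\alpha)]\le2\Big(1-\frac K{n+\min\{c,\sqrt{nc}\}}\Big)^{mT}\epsilon_0 ,
\end{equation}
and the expected duality gap is at most $1+c/K$ times this bound.
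\end{thm}

{\bf Remark:} The second term of \eqref{eq:T} decreases like $1/(mK)$. While it dominates, the error after a given number of rounds decreases exponentially in $m$, as in Theorem~\ref{thm:1}. The first term is the communication that remains for large $m$.

The choice $b=\max\{1,\sqrt\kappa\}$ is always allowed and gives $J=1$. With $(s,\nu)=(K,0)$, it reproduces the bound of ADFS, of order $1+\sqrt{cK\|B\|/n}+(n+\sqrt{Knc})/(mK)$. With $(0,\|G\|)$, the first term is that of accelerated gradient descent. With $(1,\|G-B\|)$, it depends only on the distance from orthogonality.

The improvement comes from the choice $b=\max\{1,\beta\}$, for which the first term is
\[
O\big(b\log^{3/2}(2+\kappa/b^2)\big).
\]
By \eqref{eq:betakappa} this is always $O(1+\sqrt\kappa)$, and it is $o(\sqrt\kappa)$ whenever $b=o(\sqrt\kappa)$. The price is the factor $J$ in front of $n/(mK)$. We claim no improvement of the computation term; in particular, \eqref{eq:orth} is the usual rate of accelerated coordinate ascent on each machine.

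\subsection{Proof}
The proof has three parts: (1) Inc-Dual solves each level to constant relative accuracy; (2) the squared movements of $v$ over all levels add up to little more than a single penalty term; and (3) small movements force the new anchor to be closer to $\alpha^*$. Each part is a lemma proved in the appendix. The algorithm has finitely many outcomes in any fixed number of cycles, so all expectations are finite.

\begin{lemma}\label{lem:1}
For $\alpha\in\operatorname{dom}\Phi$, the output $\alpha^+$ of Inc-Dual satisfies
\[
\E F(\alpha^+)-\min F\le2(1-\tau)^N\big(F(\alpha)-\min F\big).
\]
If $M=0$, this also holds for $p=0$, with the first entry in the definition of $\tau$ omitted.
\end{lemma}
For $N=\lceil4/\tau\rceil$, the factor is at most $2e^{-4}<1/26$.

Fix a cycle $t$, condition on the earlier cycles, and write $\bar a=\bar a^{t-1}$. Let $Q_j$ and $F_j$ be the functions of level $j$, and put
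\begin{gather*}
\mathcal E_j(\alpha)=2\mu_j\big(F_j(\alpha)-\min F_j\big),\qquad e_j=\mathcal E_j(\alpha^{(j)}),\qquad d_j=\|\alpha^{(j)}-\bar a\|_M,\\
h_j=v(\alpha^{(j+1)})-v(\alpha^{(j)})\quad(1\le j<J),\qquad R_t=\theta\|\bar a^t-\alpha^*\|_M^2 .
\end{gather*}

\begin{lemma}\label{lem:2}
$\displaystyle 16\,\E e_J+\sum_{j=1}^{J-1}\E\|h_j\|^2\le16\,\E e_1+2\theta\,\E d_J^2$.
\end{lemma}

\begin{lemma}\label{lem:3}
$\E R_t\le\frac12\E e_1+\frac18R_{t-1}$.
\end{lemma}

To combine the lemmas, let
\[
A_t=2\lambda\big(D(\alpha^*)-D(\alpha^t)\big)+\theta\|\alpha^t-\bar a^t\|_M^2 .
\]
The function $2\lambda(D(\alpha^*)-D(\cdot))+\theta\|\cdot-\bar a\|_M^2$ is nonnegative and equals $R_{t-1}$ at $\alpha^*$. It therefore equals $\mathcal E_1$ plus a constant in $[0,R_{t-1}]$. Together with Lemma~\ref{lem:1}, this gives
\[
\E e_1\le A_{t-1}/26,\qquad 2\lambda\big(D(\alpha^*)-D(\alpha^t)\big)+\theta d_1^2\le e_1+R_{t-1}.
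\]
By the triangle inequality, $\theta\|\alpha^t-\bar a^t\|_M^2\le3(\theta d_1^2+R_{t-1}+R_t)$. Hence $A_t\le3e_1+6R_{t-1}+3R_t$, and Lemma~\ref{lem:3} yields
\[
\E[A_t+17R_t]\le3\E e_1+6R_{t-1}+20\E R_t\le13\E e_1+\tfrac{17}2R_{t-1}\le\tfrac12(A_{t-1}+17R_{t-1}).
\]
Initially $A_0=2\lambda\epsilon_0$, and strong concavity of $D$ gives $R_0\le\frac{\theta\kappa\lambda}{Ln}\|\alpha^0-\alpha^*\|^2\le2\theta\kappa\lambda\epsilon_0$. Since $17\theta\le1$, the first bound of the theorem follows.

For the duality gap we use the argument of \citet{ssz13}. Let $w=w(\alpha)$, $h=\omega(w)-\alpha$ and $\rho\in[0,1]$. Strong convexity of $\Phi$, smoothness of $g^*$ and the Fenchel equalities give
\[
D(\alpha+\rho h)-D(\alpha)\ge\rho\big(P(w)-D(\alpha)\big)+\frac\rho2\Big(\frac{1-\rho}{Ln}-\frac{\rho\|G\|}{\lambda n^2}\Big)\|h\|^2 .
\]
With $1/\rho=1+c\|G\|/n$ the last term vanishes, so the gap is at most $(1+c\|G\|/n)(D(\alpha^*)-D(\alpha))$. We have $\|G\|\le n$ in general, and $\|G\|\le n/K$ for orthogonal data.

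A call on level $j$ uses $pN+1\le4p/\tau+2$ rounds and $(1-p)N=mpN$ local updates in expectation. Since $p/p'=n/(mK)$,
\[
\frac{4p}\tau+2\le6+24b\sqrt{J+1}+\frac4{mK}\Big(n+\sqrt{(s+\nu)nc\,2^{1-j}}\Big).
\]
The first two terms add up to at most $40b\sqrt J$, and summing over $j$ gives \eqref{eq:T}. Finally, \eqref{eq:orth} is the case $M=0$ of Lemma~\ref{lem:1}. \qed

\section{Analysis of the Cyclic DisDCA for Non-Obtuse Data}
We next identify data for which Theorem~\ref{thm:2} gives a large gain, and then examine whether it is tight. In this section $g=\frac\lambda2\|\cdot\|^2$ and $(s,\nu)=(K,0)$. For two points $w,w'$, write $\Delta_k=\nabla f_k(w)-\nabla f_k(w')$ and $\Delta=\sum_k\Delta_k$.

Orthogonality implies $\langle\Delta_k,\Delta_l\rangle=0$ for $k\ne l$. We call $f_1,\ldots,f_K$ \emph{non-obtuse} if $\langle\Delta_k,\Delta_l\rangle\ge0$ for all $k,l,w,w'$. This holds for least squares with arbitrary labels when the local second moment matrices commute, since their products are then positive semidefinite. It holds for any loss when the data consist of mutually orthogonal groups and each machine holds an arbitrary number of copies of each group. Both families contain orthogonal data and identical data.

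To allow for sampling noise, we consider the condition
\begin{equation}\label{eq:C}
K\sum_k\|\Delta_k\|^2-\|\Delta\|^2\le b^2\|\Delta\|^2+\delta^2\|w-w'\|^2\qquad\text{for all }w,w'.
\end{equation}
The left side equals $\frac1K\sum_k\|K\Delta_k-\Delta\|^2$, so Hessian similarity implies \eqref{eq:C} with $b=0$. For $w'=w^*$, monotonicity of $\nabla f$ gives $\|\nabla P(w)\|^2\ge\|\Delta\|^2+\lambda^2\|w-w^*\|^2$. Hence \eqref{eq:C} implies
\begin{equation}\label{eq:max}
\beta\le\max\{b,\delta/\lambda\}.
\end{equation}

\begin{prop}\label{prop:1}
Non-obtuse losses satisfy \eqref{eq:C} with $b^2=K-1$ and $\delta=0$. Suppose instead that all features are drawn independently, those of machine $k$ from a distribution $\mathcal D_k$ on the unit ball, and that the labels are arbitrary. Then \eqref{eq:C} holds with $b^2=2K$ and a random $\delta$ such that
\begin{enumerate}
\item[(a)] $\E\delta^2\le16K/n$ for least squares, if the second moment matrices of the $\mathcal D_k$ commute;
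\item[(b)] $\E\delta^2=O(Kd\log(n+1)/n)$ for the logistic loss, if each $\mathcal D_k$ is a mixture, with its own weights, of common sources supported on mutually orthogonal subspaces.
\end{enumerate}
\end{prop}

{\bf Remark:} For non-obtuse data and $m\ge(n+\sqrt{Knc})/K$, a cycle therefore takes $O(\sqrt K\log^{3/2}(2+c))$ rounds. The same holds in case (a), with probability $0.99$, in the common regime $c=O(\sqrt n)$. The machines may have very different distributions, and the algorithm is told neither the eigenvectors nor the sources.

An outer loop improves the dependence on $\delta$ in \eqref{eq:max}.

\begin{cor}\label{cor:1}
Let \eqref{eq:C} hold with $b\ge1$, and let $m\ge(n+\sqrt{Knc})/K$. The expected primal suboptimality can be reduced to a fraction $\epsilon\le1/2$ of its initial value in
\[
\tilde O\big((b+\sqrt{b\delta/\lambda})\log(1/\epsilon)\big)
\]
rounds in expectation, where $\tilde O$ hides powers of $\log(2+c+\delta/\lambda)$.
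\end{cor}
For $b=1$, this is the optimal bound under Hessian similarity up to logarithms, under a weaker hypothesis.

For the lower bounds we define two classes of methods. In a \emph{support-respecting} method, machine $k$ has a set $S_k$ of coordinates, which is initially empty. Between rounds it may repeatedly add to $S_k$ the support of any $x_i$, $i\in I_k$, such that $\phi_i'(x_i^\top w)\ne0$ for some $w$ supported on $S_k$. A round replaces every $S_k$ by $\bigcup_lS_l$, and the output is supported on this union. This is a variant of the model of \citet{arjevani15}. It allows unlimited local computation, and it contains DisDCA and Algorithm~\ref{alg:1} started at zero.

A \emph{fixed-regularizer} method starts at $\alpha^0=0$. In each round it forms an affine combination $a$ of the earlier iterates. It then makes a DisDCA round on \eqref{eq:sub} with any $m$, or minimizes \eqref{eq:sub} exactly. It outputs $w(\alpha)$ for an affine combination $\alpha$ of the iterates. The coefficients are not random, but they may depend on the problem. This class contains the practical DisDCA, with or without extrapolation.

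\begin{thm}\label{thm:3}
Consider least squares with $K=2$.
\begin{enumerate}
\item[(a)] For every $b\ge1$, $T\ge0$ and even $n\ge T+2+2b$, there is a problem with $\beta\le b$ and $\kappa\le4b^2$ on which every support-respecting method with $T$ rounds has
\[
P(w)-P(w^*)\ge\frac{e^{-2(T+2)/b}}{2b^2}\big(P(0)-P(w^*)\big).
\]
\item[(b)] For every $d\ge1$ there is a non-obtuse problem with $n=2d$, $c=3(d+1)^3$, $\kappa\le2(d+1)^2$ and $\beta\le1$ on which every fixed-regularizer method with $T\le d/2$ rounds has
\[
\E[P(w)-P(w^*)]\ge\tfrac18\big(P(0)-P(w^*)\big).
\]
\end{enumerate}
\end{thm}

{\bf Remark:} By (a), the first term of \eqref{eq:T} is optimal up to the factor $J^{3/2}$ at high accuracy. In (b), fixed-regularizer methods need $\Omega(d)$ rounds, whereas a cycle of Algorithm~\ref{alg:1} with $m\ge d^2$ takes $O(\log^{3/2}(d+1))$ rounds.

Part (b) also bears on the first open problem of \citet{yang13b}. They propose a contraction factor $(1-\varepsilon(t,m))^{-1}(1-\frac1{c+n/K})^m$ per round and ask for the form of $\varepsilon(t,m)$. Our proof bounds the error of DisDCA from below by a geometric sequence that does not depend on $m$. Hence $\varepsilon(t,m)$ cannot stay bounded away from $1$ uniformly in $t$ and $m$.

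\section{Conclusions and Open Problems}
We have extended the convergence theorem for DisDCA from orthogonal data to all data. With a cycle of regularizers, the communication is governed by the cancellation ratio $\beta$, and the condition number enters it only through logarithms. The change of regularizer cannot be replaced by more local updates or by extrapolation.

The gain depends on the data, since $\beta$ is of order $\sqrt\kappa$ in the worst case. For uniformly random partitions, methods that use one machine's data as a sample of the whole \citep{lee17,hendrikx20} can have better guarantees.

Two questions remain. We do not know whether the factor $J^{3/2}$ can be reduced. The asynchronous analysis asked for by \citet{yang13b} is also open for the cyclic DisDCA.

\section*{Appendix}
We repeatedly use the following fact. If $|\cdot|$ is a Euclidean seminorm, $\varphi-\frac12|\cdot|^2$ is convex, and $\hat x$ minimizes $\varphi$, then
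\begin{equation}\label{eq:growth}
\varphi(x)-\varphi(\hat x)\ge\tfrac12|x-\hat x|^2 .
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:1}}
We follow the analysis of accelerated coordinate descent \citep{fercoq15,lin15,qu16}, with $a$ as an additional block. Let $\theta'=\theta/(1-\theta)$, $\xi=(\alpha,a)$, and $H=q+\psi$, where
\[
q(\xi)=\langle z,v(\alpha)\rangle+\frac{\|v(\alpha)\|^2+\|\alpha-a\|_M^2}{2\mu},\qquad
\psi(\xi)=\Phi(\alpha)+\frac{\theta'}{2\mu}\|a-\bar a\|_M^2 .
\]
Then $\min_aH(\alpha,a)=F(\alpha)$, and the minimum is attained at $a=(1-\theta)\alpha+\theta\bar a$. It therefore suffices to prove the bound for $H$. Let $\hat\xi$ be a minimizer of $H$.

The blocks $l$ are the coordinates $\alpha_i$, measured by the absolute value, and the vector $a$, measured by $\|\cdot\|_M$. We write $|\cdot|$ for both. Then $\psi=\sum_l\psi_l$, where $\psi_l-\frac{\gamma_l}2|\cdot|^2$ is convex, and block $l$ is updated with probability $p_l$. Here
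\[
(p_l,\gamma_l,\ell_l)=\Big(p',\frac1{Ln},\frac{s+\nu}{\mu n^2}\Big)\ \text{ for }\alpha_i,\qquad
(p_l,\gamma_l,\ell_l)=\Big(p,\frac{\theta'}\mu,\frac1\mu\Big)\ \text{ for }a .
\]
The Hessian of $q$ in $\alpha$ is the block diagonal matrix $(sB+\nu I)/(\mu n^2)$. So if $h$ changes only $a$, or only one coordinate $\alpha_i$ per machine, then
\begin{equation}\label{eq:smooth}
q(y+h)\le q(y)+\langle\nabla q(y),h\rangle+\sum_l\frac{\ell_l}2|h_l|^2 .
\end{equation}
Put $\sigma_l=\gamma_l(p_l/\tau-1)$. Since $\chi(x)(\chi(x)-1)\ge x$, the choice of $\tau$ gives $\tau\le p_l$ and $\sigma_l\ge\tau\ell_l/p_l$.

Let $\zeta=(\tilde\alpha,\tilde a)$, and let $y=(1-\tau)\xi+\tau\zeta$ be the point after mixing. We have $n\nabla_{\alpha_i}q=x_i^\top u_k+\frac\nu{\mu n}(\alpha_i-a_i)$ and $\nabla_aq=-M(\alpha-a)/\mu$. Hence a step of Inc-Dual replaces $\zeta_l$, for each selected block, by
\[
\bar\zeta_l\in\arg\min_u\ \langle\nabla_lq(y),u\rangle+\psi_l(u)+\frac{\sigma_l}2|u-\zeta_l|^2 ,
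\]
and sets $\xi_l^+=y_l+\frac\tau{p_l}(\zeta_l^+-\zeta_l)$ for all $l$.

By induction, $\xi_l$ is a convex combination of the values of $\zeta_l$ at all steps so far, with weight at least $\tau/p_l$ on the latest. Indeed, a step leaves on that value a weight of at least $(1-\tau)\tau/p_l+\tau-\tau/p_l\ge0$. Let $\bar\psi_l$ be the same combination of the values $\psi_l(\zeta_l)$, and let $\bar\psi=\sum_l\bar\psi_l$. Then $\psi(\xi)\le\bar\psi$ and $\E\bar\psi^+=(1-\tau)\bar\psi+\tau\psi(\bar\zeta)$.

Using \eqref{eq:smooth}, and then \eqref{eq:growth} for the problem defining $\bar\zeta_l$, we get
\begin{align*}
&\E[q(\xi^+)+\bar\psi^+]-(1-\tau)\bar\psi\\
&\quad\le q(y)+\tau\sum_l\Big[\langle\nabla_lq(y),\bar\zeta_l-\zeta_l\rangle+\psi_l(\bar\zeta_l)+\frac{\sigma_l}2|\bar\zeta_l-\zeta_l|^2\Big]\\
&\quad\le q(y)+\tau\langle\nabla q(y),\hat\xi-\zeta\rangle+\tau\psi(\hat\xi)
+\sum_l\frac{\gamma_l}2\Big[(p_l-\tau)|\zeta_l-\hat\xi_l|^2-p_l|\bar\zeta_l-\hat\xi_l|^2\Big].
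\end{align*}
Since $\tau(\hat\xi-\zeta)=(1-\tau)(\xi-y)+\tau(\hat\xi-y)$, convexity bounds the first two terms by $(1-\tau)q(\xi)+\tau q(\hat\xi)$. Also $\E|\zeta_l^+-\hat\xi_l|^2=p_l|\bar\zeta_l-\hat\xi_l|^2+(1-p_l)|\zeta_l-\hat\xi_l|^2$. Therefore
\[
V=q(\xi)+\bar\psi-H(\hat\xi)+\sum_l\frac{\gamma_l}2|\zeta_l-\hat\xi_l|^2
\]
satisfies $\E V^+\le(1-\tau)V$. We always have $V\ge H(\xi)-H(\hat\xi)$, and initially $V\le2(H(\xi)-H(\hat\xi))$ by \eqref{eq:growth}. This proves the bound. If $M=0$, then $H$ does not depend on $a$, and the same proof applies without that block. \qed

\subsection*{Proof of Lemma~\ref{lem:2}}
Expanding the definitions of $z_{j+1}$ and $\mu_{j+1}$ gives
$Q_{j+1}(\alpha)=Q_j(\alpha)-\frac1{4\mu_j}\|v(\alpha)-v(\alpha^{(j)})\|^2+\text{const}$. Consequently,
\[
\mathcal E_{j+1}(\alpha)=2\mathcal E_j(\alpha)-\|v(\alpha)-v(\alpha^{(j)})\|^2-\theta\|\alpha-\bar a\|_M^2+\text{const}.
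\]
Evaluating at $\alpha^{(j)}$ and $\alpha^{(j+1)}$ and subtracting, we obtain
\[
\mathcal E_{j+1}(\alpha^{(j)})-e_{j+1}=2e_j-2\mathcal E_j(\alpha^{(j+1)})+\|h_j\|^2+\theta(d_{j+1}^2-d_j^2).
\]
Let $\hat\alpha$ minimize $F_j$. By \eqref{eq:growth}, $\|v(\alpha)-v(\hat\alpha)\|^2\le\mathcal E_j(\alpha)$ for every $\alpha$. Young's inequality then gives $\|h_j\|^2\le\frac43\mathcal E_j(\alpha^{(j+1)})+4e_j$, that is, $2\mathcal E_j(\alpha^{(j+1)})\ge\frac32\|h_j\|^2-6e_j$. Hence
\[
\mathcal E_{j+1}(\alpha^{(j)})-e_{j+1}+\tfrac12\|h_j\|^2\le8e_j+\theta(d_{j+1}^2-d_j^2).
\]
Lemma~\ref{lem:1}, applied conditionally on the first $j$ levels, gives $\E\,\mathcal E_{j+1}(\alpha^{(j)})\ge26\,\E e_{j+1}\ge9\,\E e_{j+1}$. Thus
\[
8\,\E e_{j+1}+\tfrac12\E\|h_j\|^2\le8\,\E e_j+\theta\,\E[d_{j+1}^2-d_j^2].
\]
Summing over $j=1,\ldots,J-1$ and multiplying by $2$ proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:3}}
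Let $\alpha^\circ$ minimize $Q_J$, and put $w^\circ=z_J+v(\alpha^\circ)/\mu_J$ and $h_J=v(\alpha^\circ)-v(\alpha^{(J)})$. The optimality condition reads $\alpha^\circ=\omega(w^\circ)$, so $\nabla P(w^\circ)=\lambda w^\circ-v(\alpha^\circ)$.

Let $w_j=z_j+v(\alpha^{(j)})/\mu_j$, which also equals $z_{j+1}+v(\alpha^{(j)})/\mu_{j+1}$. Then $\lambda w_1=v(\alpha^{(1)})$, $w_{j+1}-w_j=h_j/\mu_{j+1}$ and $w^\circ-w_J=h_J/\mu_J$. It follows that
\[
\nabla P(w^\circ)=-\sum_{j<J}\Big(1-\frac\lambda{\mu_{j+1}}\Big)h_j-\Big(1-\frac\lambda{\mu_J}\Big)h_J .
\]
By \eqref{eq:beta}, which we use only here,
\begin{equation}\label{eq:circ}
\|\alpha^\circ-\alpha^*\|_M\le b\sum_{j=1}^J\|h_j\| .
\end{equation}

Let $\Gamma=2\mu_J(Q_J(\alpha^{(J)})-Q_J(\alpha^\circ))$. The choice of $J$ gives $\|M\|=\kappa\lambda/(Ln)\le b^2\mu_J/(Ln)$. So, by \eqref{eq:growth},
\begin{equation}\label{eq:top}
\Gamma\ge\|h_J\|^2+\frac{\mu_J}{Ln}\|\alpha^{(J)}-\alpha^\circ\|^2\ge\|h_J\|^2+b^{-2}\|\bar a^t-\alpha^\circ\|_M^2 .
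\end{equation}
Put $Z=\Gamma+\sum_{j<J}\|h_j\|^2$. By \eqref{eq:circ}, \eqref{eq:top} and the Cauchy--Schwarz inequality with $J+1$ terms,
\[
\big(\|\bar a^t-\alpha^\circ\|_M+\|\alpha^\circ-\alpha^*\|_M\big)^2\le(J+1)b^2Z=\frac Z{36\theta}.
\]
Hence both $R_t$ and $\theta\|\alpha^\circ-\alpha^*\|_M^2$ are at most $Z/36$.

Since $\min F_J\le F_J(\alpha^\circ)$, we also have
\[
\Gamma+\theta d_J^2\le e_J+\theta\|\alpha^\circ-\bar a\|_M^2\le e_J+2R_{t-1}+Z/18 .
\]
We add twice the expectation of this inequality to Lemma~\ref{lem:2}. The terms in $d_J$ cancel. Dropping $\E\Gamma+14\E e_J\ge0$ from the left side, we obtain $\E Z\le16\E e_1+4R_{t-1}+\E Z/9$. Thus $\E Z\le18\E e_1+\frac92R_{t-1}$, and $R_t\le Z/36$ gives the claim. \qed

\subsection*{Proof of Theorem~\ref{thm:2} for general regularizers}
Write $g=r+\frac\lambda2\|\cdot\|^2$ with $r$ closed and convex, and recall that $(s,\nu)=(K,0)$. We give machine $k$ an additional dual variable $\eta_k\in\R^d$ and set
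\[
v_k(\alpha,\eta)=v_k(\alpha)-\eta_k/K,\qquad \Phi(\alpha,\eta)=\Phi(\alpha)+\frac1K\sum_kr^*(\eta_k).
\]
We define $v$, $\|\cdot\|_M$, $Q_{\mu,z}$, $F$ and $q$ on these extended vectors by the same formulas. The function $F$ is still strongly convex.

By Jensen's inequality, $\min_\eta Q_{\mu,z}(\alpha,\eta)$ is attained with all $\eta_k$ equal, and $\min_\eta Q_{\lambda,0}(\alpha,\eta)=-D(\alpha)$. We extend $\alpha^0$, $\alpha^*$ and $\alpha^\circ$ by such equal minimizers. Adding a common vector to all $\eta_k$ does not change $\|\cdot\|_M$. The algorithm changes in two places.

First, in Inc-Dual the vectors $a,\tilde a,\bar a$ are extended, but the part $\eta$ attached to $\alpha$ is not iterated. After each mixing step, and before returning, it is set to the minimizer of $\frac1K\sum_kr^*(\eta_k)+q((\alpha,\eta),a)$. This is the local operation $\eta_k=\mu(u_k^0-\operatorname{prox}_{r/\mu}(u_k^0))$, where $u_k^0$ is the value of $u_k$ at $\eta_k=0$.

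The resulting minimum is a finite convex function of $(\alpha,a)$. Freezing $\eta$ at its value at $y$ gives a quadratic majorant that is tight at $y$. The minimum therefore has the same gradient at $y$ as this majorant, and it satisfies \eqref{eq:smooth}. These are the only properties of $q$ used in the proof of Lemma~\ref{lem:1}. With the minimum in place of $q$, we have $\min H=\min F$, the initial value of $H$ is at most $F$ at the input, and $F$ at the output is at most the final value of $H$. So Lemma~\ref{lem:1} holds. Lemma~\ref{lem:2} uses only Lemma~\ref{lem:1} and the convexity of $\Phi$, so it holds as well.

Second, the new anchor $\bar a^t$ is $\alpha^{(J)}$ with its $\eta$-part set to zero. In the proof of Lemma~\ref{lem:3}, optimality now gives $\alpha^\circ=\omega(w^\circ)$ and $\eta_k^\circ\in\partial r(w^\circ)$. Thus $\lambda w^\circ-v(\alpha^\circ,\eta^\circ)\in\partial P(w^\circ)$, and \eqref{eq:circ} holds. The first inequality of \eqref{eq:top} holds with the Euclidean distance of the $\alpha$-parts. Only these parts enter $\|\bar a^t-\alpha^\circ\|_M$, so the second holds too. The rest of the proof is unchanged, with $Q_{\lambda,0}$ in place of $-D$ in the definition of $A_t$. One more round at the end of the run computes $w(\alpha^t)$. \qed

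\subsection*{Proof of Proposition~\ref{prop:1}}
For non-obtuse losses, $\sum_k\|\Delta_k\|^2\le\|\Delta\|^2$, which is the first claim.

In (a) and (b), $\phi_i''$ does not depend on the label. Let $\bar f_k(w)=\frac1K\E_{x\sim\mathcal D_k}\phi(x^\top w)$, with $\phi(z)=z^2/2$ and $\phi(z)=\log(1+e^z)$ respectively, and define $\bar f$, $\bar\Delta_k$, $\bar\Delta$ accordingly. The $\bar f_k$ are non-obtuse. In (a) this follows from commutativity. In (b), each $\bar\Delta_k$ is a nonnegative combination of the same mutually orthogonal vectors. Put
\[
\varepsilon^2=\sum_k\sup_w\|\nabla^2(f_k-\bar f_k)(w)\|_F^2+\sup_w\|\nabla^2(f-\bar f)(w)\|_F^2 .
\]
Then $(\sum_k\|\Delta_k\|^2)^{1/2}\le\|\bar\Delta\|+\varepsilon\|w-w'\|\le\|\Delta\|+2\varepsilon\|w-w'\|$. So \eqref{eq:C} holds with $b^2=2K$ and $\delta^2=8K\varepsilon^2$.

In (a), each Hessian difference is a sum of independent centered matrices with second moment at most $n^{-2}$. Hence $\E\varepsilon^2\le2/n$.

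In (b), $\phi''(x^\top w)=\int_0^{1/4}\mathbf 1\{\phi''(x^\top w)>u\}\,du$ is an integral of indicators of slabs. By Sauer's lemma, slabs cut out at most $(N+1)^{2d+2}$ subsets of $N$ points. For a fixed subset and independent random signs, Hoeffding's inequality in Hilbert space \citep[Theorem~3.5]{pinelis94} gives $\Pr(\|\sum\pm x_ix_i^\top\|_F\ge u)\le2e^{-u^2/(2N)}$. By symmetrization and a union bound, a term of $\varepsilon^2$ that involves $N$ examples has expectation $O(Nd\log(N+1)/n^2)$. Summing the terms proves (b). \qed

\subsection*{Proof of Corollary~\ref{cor:1}}
Given $w^0$, we start Algorithm~\ref{alg:1} at $\alpha^0=\omega(w^0)$. Then
\[
\epsilon_0\le P(w^0)-D(\alpha^0)=\frac{\|\nabla P(w^0)\|^2}{2\lambda}\le(1+c)\big(P(w^0)-P(w^*)\big).
\]
By Theorem~\ref{thm:2}, $\lceil\log_2(\rho(1+c)^3)\rceil$ cycles reduce the expected primal suboptimality by a factor $\rho$. If $\delta\le2b\lambda$, then $\beta\le2b$ by \eqref{eq:max}, and we are done.

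Otherwise let $\lambda'=\delta/b>2\lambda$. After a translation of $w$, the function $P+\frac{\lambda'}2\|\cdot-w^0\|^2$ has the form \eqref{eq:P} with parameter $\lambda+\lambda'$, up to a constant, and it still satisfies \eqref{eq:C}. Its cancellation ratio is therefore at most $b$.

We now use Theorem~1.1 of \citet{frostig15}. Let $P$ be $\lambda$-strongly convex and $\lambda'\ge2\lambda$. Suppose that a routine, started at any $w^0$, reduces the expected suboptimality of $P+\frac{\lambda'}2\|\cdot-w^0\|^2$ by the factor $\rho=4(1+2\lambda'/\lambda)^{3/2}$. Then $O(\sqrt{\lambda'/\lambda}\log(1/\epsilon))$ calls, joined by linear combinations of vectors, achieve expected relative accuracy $\epsilon$ for $P$. Each of our calls takes $\tilde O(b)$ rounds, and $b\sqrt{\lambda'/\lambda}=\sqrt{b\delta/\lambda}$. \qed

\subsection*{Proof of Theorem~\ref{thm:3}}
Throughout, $\phi_i(z)=\frac12(z-y_i)^2$, so $L=1$, and $\mathbf e_i$ denotes a standard basis vector.

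(a) We use Nesterov's chain, split between two machines as in \citet{arjevani15}. Let $d=n-1$, $\mathbf e_0=\mathbf e_n=0$, $x_i=(\mathbf e_i-\mathbf e_{i-1})/\sqrt2$ and $\lambda=1/(2nb^2)$. Let $y_1=1/\sqrt2$, and let all other labels be zero. Machine 1 holds the odd examples and machine 2 the even ones. Examples on the same machine are orthogonal, so $\|B\|\le1$ and $\kappa\le2c/n=4b^2$. By \eqref{eq:betakappa}, $\beta\le b$.

With the conventions $w_0=1$ and $w_n=0$,
\[
P(w)=\frac1{4n}\Big[\sum_{i=1}^n(w_i-w_{i-1})^2+\frac{\|w\|^2}{b^2}\Big],\qquad
w_i^*=\frac{\varrho^i-\varrho^{2n-i}}{1-\varrho^{2n}},
\]
where $\varrho\in(0,1)$ solves $\varrho+1/\varrho=2+b^{-2}$. Thus $e^{-1/b}\le\varrho\le e^{-1/(2b)}$.

By induction, after $T$ rounds and any further local computation, all sets $S_k$ lie in $\{1,\ldots,T+1\}$. Hence $P(w)-P(w^*)\ge\frac\lambda2(w^*_{T+2})^2$. Since $n-T-2\ge2b$, we have $w^*_{T+2}\ge(1-e^{-2})\varrho^{T+2}$. The claim follows from $(1-e^{-2})^2>\frac12$ and $P(0)-P(w^*)\le\frac1{4n}$.

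(b) Let $W$ be the $d\times d$ tridiagonal matrix with diagonal entries $\frac12$ and adjacent entries $-\frac14$. Its eigenvalues are $\xi_i=\sin^2\frac{i\pi}{2(d+1)}\in[(d+1)^{-2},1)$. The vector $\mathbf y=(d,d-1,\ldots,1)$ satisfies $W\mathbf y=\frac{d+1}4\mathbf e_1$. Let $\pi_i$ be the squared coefficient of $\mathbf y$ on the $i$-th unit eigenvector.

If $U$ is a polynomial of degree at most $T\le d/2$ with $U(0)=1$, then $U(W)\mathbf y-\mathbf y$ is supported on the first $T$ coordinates. Hence
\begin{equation}\label{eq:poly}
\sum_i\pi_iU(\xi_i)^2=\|U(W)\mathbf y\|^2\ge\sum_{i\le d-T}i^2\ge\frac18\sum_{i\le d}i^2=\frac18\sum_i\pi_i .
\end{equation}

Define $h_i>0$ by $\xi_i=\frac1{2(1+2h_i)}+\frac1{2(1+8h_i)}$. Then $h_i\le\frac5{16\xi_i}\le\frac5{16}(d+1)^2$. Let $\lambda=1/(3(d+1)^3)$. For each $i$, machine 1 holds $\sqrt{\lambda nh_i}\,\mathbf e_i$ and machine 2 holds twice this vector. All examples lie in the unit ball. Since $\Delta_2=4\Delta_1$, the problem is non-obtuse and $\beta\le1$.

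The problem separates over the features. On the two dual variables of feature $i$, the Hessian of $-nD$ and the matrix $\frac n\lambda M$ are, respectively,
\[
I+h_i\begin{pmatrix}1&2\\2&4\end{pmatrix}\qquad\text{and}\qquad h_i\begin{pmatrix}1&-2\\-2&4\end{pmatrix}.
\]
So $\kappa=5\max_ih_i\le2(d+1)^2$. Exact minimization of \eqref{eq:sub} maps the error $a-\alpha^*$ on feature $i$ by the matrix
\[
\mathcal T_i=h_i\,o_i\,(1,-2),\qquad o_i=\Big(\frac1{1+2h_i},\frac{-2}{1+8h_i}\Big)^\top,
\]
and $\mathcal T_io_i=(1-\xi_i)o_i$.

The labels are $(I+G/(\lambda n))\alpha^*$, so we may prescribe $\alpha^*$. We take its $i$-th pair to be a multiple of $o_i$. Since $(1,2)\,o_i\ne0$, the multiple can be chosen so that feature $i$ contributes exactly $\pi_i$ to $P(0)-P(w^*)$.

The Hessian of \eqref{eq:sub} is diagonal. A DisDCA round therefore sets every sampled coordinate to its exact minimizer and leaves the others unchanged. If $\rho\in[0,1]$ is the probability that a given coordinate is sampled, the round multiplies the expected error on feature $i$ by $1-\rho\xi_i$.

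By induction, the expected error of the output on feature $i$ is $U(\xi_i)$ times the initial error, for one polynomial $U$ of degree at most $T$ with $U(0)=1$. Jensen's inequality gives $\E[P(w)-P(w^*)]\ge\sum_i\pi_iU(\xi_i)^2$, and \eqref{eq:poly} proves (b).

For DisDCA itself, $U(\xi)=(1-\rho\xi)^T$. Its expected primal error is thus at least $\pi_1(1-\xi_1)^{2T}$ for all $m$ and $T$, where $\pi_1>0$ because $\mathbf y$ and the first eigenvector are positive. Its expected dual error is at least $1/(1+c)$ times this bound. \qed

\end{document}
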